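# A SHORT CONVERGENCE PROOF FOR TWO LINESEARCH-FREE ALGORITHMS FOR PSEUDOMONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hai [Pac. J. Optim. 17 (2021) 269–288] introduced linesearch-free versions of the subgradient extragradient algorithm and of Tseng's algorithm. They are known to converge for solvable variational inequalities in $\mathbb{R}^m$ with a continuous pseudomonotone mapping, provided that the oscillation of the mapping near the feasible set is uniformly bounded and the initial step size is small enough. We give one short proof of both convergence theorems, based on a single nonincreasing quantity. The proof allows any positive initial step size, and it replaces the oscillation bound by the weaker condition of at most linear growth on the feasible set. An example shows that the growth exponent cannot be increased.

**Key words:** *variational inequality, pseudomonotonicity, extragradient algorithm, Lyapunov function*

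**Mathematics Subject Classification:** *47J20, 49J40, 65K15*

---

## 1 Introduction

Given a nonempty closed convex set $C\subset\mathbb{R}^m$ and a mapping $A:\mathbb{R}^m\to\mathbb{R}^m$, we consider the variational inequality

$$\text{find } p\in C \text{ such that } \langle A(p),z-p\rangle\ge 0\quad\forall z\in C, \tag{VI(A,C)}$$

and write $Sol(A,C)$ for its set of solutions. Background and applications can be found in [4].

Korpelevich's extragradient algorithm [6] solves this problem for monotone Lipschitz mappings with two projections onto $C$ per iteration. Two later methods keep only the first projection, $y^k=P_C(x^k-\lambda A(x^k))$. Censor, Gibali and Reich [2] continue with

$$x^{k+1}=P_{T_k}\big(x^k-\lambda A(y^k)\big), \tag{1.1}$$

where $T_k$ is a half-space containing $C$, and Tseng [10] continues with

$$x^{k+1}=y^k+\lambda\big[A(x^k)-A(y^k)\big]. \tag{1.2}$$

When $A$ is not Lipschitz continuous, step sizes are usually found by a line search, as in [8].

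Hai [5] showed that (1.1) and (1.2) can be used without a line search. The step size is $\alpha_k/\max\{1;\|A(x^k)\|\}$, and one inequality is tested per iteration. If the test fails, the step is still taken, and $\alpha_k$ is reduced for the next iteration. Theorems 3.2 and 3.4 of [5] give convergence for solvable problems with a continuous pseudomonotone mapping, under an oscillation bound (condition (A2) below) and a related upper bound on $\alpha_0$.

The proofs in [5] are the only proofs of these theorems known to us. They derive a basic estimate separately for each algorithm, and then distinguish between finitely and infinitely many failed tests. Each case has its own boundedness argument and its own passage to the limit. The second case also needs an induction that keeps the iterates near $C$, which is the reason for the bound on $\alpha_0$, and a proof that $\operatorname{dist}(x^k,C)\to0$.

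The closest later arguments concern other step-size rules. Wang, Liu and Yang [11] treat Tseng's method for uniformly continuous mappings. They bound the error of a step by the decrease of the step size, and they distinguish whether or not the step sizes tend to zero. Chu, Liu and Huang [3] use a bound of the same type for a two-projection method, under generalized smoothness and quasi-sharpness conditions. Neither result contains the theorems of [5].

We also charge the error to the decrease of the step size. The simplification comes from observing that the error need not be bounded in advance, so the iterates need not be kept near $C$. It is enough that the error grows at most linearly with the distance to a solution $p$, and this follows directly from the normalization of the step and the growth of $A$ on $C$. As a result, for a suitable constant $c$, the quantity

$$e^{c\alpha_k}\big(1+\|x^k-p\|^2\big)$$

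is nonincreasing for both algorithms, whatever the outcomes of the tests. One passage to the limit then finishes the proof.

Section 2 collects the elementary facts we use. Section 3 contains the algorithms and the convergence proof. In Section 4 we examine the solvability and growth assumptions, and Section 5 concludes.

## 2 Preliminaries

We write $P_D$ for the Euclidean projection onto a nonempty closed convex set $D\subset\mathbb{R}^m$. The following textbook properties are the only results we quote.

**Proposition 2.1** ([1])**.** *Let $x,x',y,v\in\mathbb{R}^m$.*

(i) $\|P_D(x)-P_D(x')\|\le\|x-x'\|$.

(ii) $\langle x-P_D(x),z-P_D(x)\rangle\le0$ *for all $z\in D$.*

(iii) *If $T=\{z:\langle v,z-y\rangle\le0\}$, then $P_T(y+v)=y$, and $P_T(x)=x-tv$ for some $t\ge0$. This includes the case $v=0$, in which $T=\mathbb{R}^m$.*

**Definition 2.2.** The mapping $A$ is *pseudomonotone on $C$* if, for all $p,y\in C$,

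$$\langle A(p),y-p\rangle\ge0\ \Rightarrow\ \langle A(y),y-p\rangle\ge0.$$

The oscillation bound assumed in [5] is the following.

(A2) There are $\mu,\delta>0$ such that $\|A(x)-A(y)\|\le\mu$ whenever $x\in\mathbb{R}^m$, $y\in C$ and $\|x-y\|\le\delta$.

The usual subdivision argument shows that it forces linear growth on $C$.

**Lemma 2.3.** *If (A2) holds, there is $L>0$ such that $\|A(y)\|\le L(1+\|y\|)$ for all $y\in C$.*

*Proof.* Fix $z\in C$. For $y\in C$, cut the segment $[z,y]\subset C$ into at most $1+\|y-z\|/\delta$ pieces of length at most $\delta$. Applying (A2) to each piece gives $\|A(y)\|\le\|A(z)\|+\mu(1+\|y-z\|/\delta)$. □

## 3 Main Results

**Assumption 3.1.** The data of VI(A, C) satisfy:

(A1) $A$ is pseudomonotone on $C$;

(A2′) there is $L>0$ such that $\|A(y)\|\le L(1+\|y\|)$ for all $y\in C$;

(A3) $A$ is continuous on $\mathbb{R}^m$;

(A4) $Sol(A,C)\ne\emptyset$.

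These are the assumptions of [5], with (A2) replaced by its consequence (A2′). The two algorithms of [5] differ in one line, so we state them together.

**Algorithm 3.2** (Hai [5, Algorithms 3.1 and 3.3])**.**

**Step 0.** Take $x^0\in\mathbb{R}^m$, $\xi,\rho\in(0,1)$, $\alpha_0>0$ and $k=0$. Select one of the updates (S), (T) below.

**Step 1.** Put

$$\lambda_k=\frac{\alpha_k}{\max\{1;\|A(x^k)\|\}},\qquad y^k=P_C\big(x^k-\lambda_kA(x^k)\big),\qquad v^k=x^k-\lambda_kA(x^k)-y^k,$$

and apply the selected update:

$$x^{k+1}=P_{T_k}\big(x^k-\lambda_kA(y^k)\big),\quad T_k=\{z\in\mathbb{R}^m:\langle v^k,z-y^k\rangle\le0\}, \tag{S}$$

$$x^{k+1}=y^k+\lambda_k\big[A(x^k)-A(y^k)\big]. \tag{T}$$

**Step 2.** Put

$$r_k=\|x^k-y^k\|,\qquad d_k=\lambda_k\|A(x^k)-A(y^k)\|,\qquad 
\alpha_{k+1}=\begin{cases}\alpha_k&\text{if } d_k\le\rho r_k,\\ \xi\alpha_k&\text{otherwise.}\end{cases}$$

Increase $k$ by one and return to Step 1.

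For update (S), our $y^k$ is called $y^{k+1}$ in [5]. The algorithms there stop when the projected point equals $x^k$. We omit this test because the iteration is stationary from such an index on, so the theorem below covers finite termination as well.

**Theorem 3.3.** *Under Assumption 3.1, for either update and for all $x^0\in\mathbb{R}^m$, $\xi,\rho\in(0,1)$ and $\alpha_0>0$, the sequence $\{x^k\}$ of Algorithm 3.2 converges to a point of $Sol(A,C)$.*

*Proof.* By Proposition 2.1(ii),

$$\langle v^k,y^k-z\rangle\ge0\quad\forall z\in C. \tag{3.1}$$

**Claim 1:** *For every $p\in Sol(A,C)$ and every $k\ge 0$,*

$$\|x^{k+1}-p\|^2\le\|x^k-p\|^2-r_k^2+d_k^2. \tag{3.2}$$

Both updates satisfy

$$x^k-x^{k+1}=\lambda_kA(y^k)+t_kv^k\ \text{ for some } t_k\ge0,\qquad \|x^{k+1}-y^k\|\le d_k. \tag{3.3}$$

For (T) this holds by definition, with $t_k=1$. For (S), Proposition 2.1(iii) gives the first relation and also $y^k=P_{T_k}(x^k-\lambda_kA(x^k))$, so the second relation follows from Proposition 2.1(i).

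By (A1), $\langle A(y^k),y^k-p\rangle\ge0$. Together with (3.1) and (3.3), this gives $\langle x^k-x^{k+1},y^k-p\rangle\ge0$. Therefore

$$\begin{aligned}\|x^{k+1}-p\|^2-\|x^k-p\|^2&=\|x^{k+1}-y^k\|^2-\|x^k-y^k\|^2-2\langle x^k-x^{k+1},y^k-p\rangle\\&\le d_k^2-r_k^2 .\end{aligned}$$

**Claim 2:** *We have $r_k\to0$, and $\{\|x^k-p\|\}$ converges for every $p\in Sol(A,C)$.*

Fix a solution $p$, which exists by (A4), and put $u_k=1+\|x^k-p\|^2$. Both $\lambda_k$ and $\lambda_k\|A(x^k)\|$ are at most $\alpha_k\le\alpha_0$. Since $p=P_C(p)$, it follows that

$$\|y^k-p\|\le\|x^k-p\|+\alpha_0,\qquad d_k\le\alpha_k\big(1+\|A(y^k)\|\big). \tag{3.4}$$

Hence (A2′) gives $d_k\le\alpha_k(a+L\|x^k-p\|)$ with $a=1+L(1+\|p\|+\alpha_0)$. By the Cauchy–Schwarz inequality,

$$d_k^2\le c(1-\xi)\alpha_ku_k,\qquad\text{where } c=\frac{\alpha_0(a^2+L^2)}{1-\xi}.$$

By Step 2, either $d_k\le\rho r_k$ or $(1-\xi)\alpha_k=\alpha_k-\alpha_{k+1}$. So for every $k$,

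$$d_k^2\le\rho^2r_k^2+c(\alpha_k-\alpha_{k+1})u_k. \tag{3.5}$$

Inserting this in (3.2), we obtain

$$u_{k+1}+(1-\rho^2)r_k^2\le\big(1+c(\alpha_k-\alpha_{k+1})\big)u_k\le e^{c(\alpha_k-\alpha_{k+1})}u_k,$$

and multiplication by $e^{c\alpha_{k+1}}\ge1$ yields

$$e^{c\alpha_{k+1}}u_{k+1}+(1-\rho^2)r_k^2\le e^{c\alpha_k}u_k. \tag{3.6}$$

Thus the positive sequence $\{e^{c\alpha_k}u_k\}$ converges, and $r_k\to0$. The nonincreasing positive sequence $\{\alpha_k\}$ converges too, hence so does $\{u_k\}$.

**Claim 3:** *Some cluster point $\bar x$ of $\{x^k\}$ belongs to $Sol(A,C)$.*

Since $\{x^k\}$ is bounded and $r_k\to0$, all the points $x^k,y^k$ lie in one compact set. By (A3), $A$ is bounded and uniformly continuous on this set, so $d_k/\lambda_k\to0$.

Suppose that $\liminf r_k/\lambda_k>0$. Then $d_k\le\rho r_k$ for all large $k$, so $\{\alpha_k\}$ is eventually constant and $\inf_k\lambda_k>0$. But then $r_k/\lambda_k\to0$, a contradiction.

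Consequently there is a subsequence along which $r_k/\lambda_k\to0$ and $x^k$ tends to some $\bar x$. Along it $y^k\to\bar x$ as well, so $\bar x\in C$. For $z\in C$, (3.1) gives

$$\langle A(x^k),z-y^k\rangle\ge-\frac{r_k}{\lambda_k}\|z-y^k\|.$$

In the limit, $\langle A(\bar x),z-\bar x\rangle\ge0$, which proves the claim.

Finally, Claim 2 with $p=\bar x$ shows that $\{\|x^k-\bar x\|\}$ converges. It has a subsequence tending to zero, so $x^k\to\bar x$. □

**Remark 3.4.** (a) By Lemma 2.3, Theorem 3.3 contains Theorems 3.2 and 3.4 of [5], which assume (A1)–(A4), $x^0\in C$ and $\alpha_0<\delta/(1+\mu)$. (The statement of [5, Theorem 3.4] names Algorithm 3.1 of that paper, but its proof concerns the Tseng-type algorithm.)

(b) No constant attached to $A$ is needed to choose $\alpha_0$. In particular, Theorem 3.3 allows the choice $\alpha_0=\|x^0\|>0$ made in the experiments of [5].

(c) Condition (A2′) is strictly weaker than (A2). For $C=\mathbb{R}$, the mapping $A(x)=x(2+\sin x)$ has the sign of $x$, so it is pseudomonotone, and it satisfies Assumption 3.1. However, $A(2\pi n+h)-A(2\pi n)\to\infty$ for each $h\in(0,\pi)$.

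(d) Several ingredients of the proof are known. Estimates of the form (3.2) go back to [2, 10], and our derivation from (3.3) follows the hybrid proximal extragradient viewpoint of Solodov and Svaiter [9]. The geometric decay of $\alpha_k$ along failed tests, and the use of the test to control $r_k/\lambda_k$, appear in [5]. Additive analogues of (3.5) are in the proofs of [11, Lemma 4.2] and [3, Theorem 3.4], and the formulation $\liminf r_k/\lambda_k=0$ occurs in [11, Remark 4.2]. Absorbing factors $1+\varepsilon_k$ with $\sum\varepsilon_k<\infty$ into a weight is a standard device; see [7]. What we add is the use of (3.4) and linear growth to obtain (3.6), in place of any control of the distance from the iterates to $C$.

## 4 Further Analysis

This section is not needed for Theorem 3.3. It describes what happens without (A4) or (A2′).

### 4.1 Solvability

Corollaries 4.1 and 4.3 of [5] relate convergence of the iterates to solvability of the problem. Both are contained in the following statement.

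**Corollary 4.1.** *Let $A$ be continuous on $\mathbb{R}^m$. If the sequence $\{x^k\}$ of Algorithm 3.2 converges, its limit solves VI(A, C). Hence, under (A1), (A2′) and (A3), the sequence converges if and only if $Sol(A,C)\ne\emptyset$.*

*Proof.* Relations (3.1), (3.3) and (3.4), the last with any $p\in C$, use no assumption on $A$. If $\{x^k\}$ converges, then (3.4) and continuity show that $\{y^k\}$ is bounded and that $d_k\le M(1-\xi)\alpha_k$ for some $M$. By (3.3) and Step 2,

$$r_k\le\|x^k-x^{k+1}\|+d_k\le\|x^k-x^{k+1}\|+\rho r_k+M(\alpha_k-\alpha_{k+1}).$$

Therefore $r_k\to0$. The proof of Claim 3 uses only this fact, (3.1), the boundedness of $\{x^k\}$ and the continuity of $A$. So the limit is a solution. The equivalence now follows from Theorem 3.3. □

### 4.2 The growth condition

The exponent $1$ in (A2′) cannot be replaced by a larger one.

**Example 4.2.** Let $\varepsilon>0$, $\alpha_0>0$ and $\xi,\rho\in(0,1)$ be arbitrary, and let $C=\mathbb{R}$. We construct a mapping satisfying (A1), (A3), (A4) and $|A(x)|\le L(1+|x|^{1+\varepsilon})$ for some $L$, together with a starting point from which both algorithms diverge.

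Choose $q\ge2$ with $q^\varepsilon\ge1/\xi$, and put $s_k=2\alpha_0q^k$ and $\beta_k=\alpha_0\xi^k$. Then

$$0<s_0-\beta_0<s_0<s_1-\beta_1<s_1<\cdots.$$

Let $A$ be the odd function that is affine between consecutive points of this list and has the values

$$A(0)=0,\qquad A(s_k-\beta_k)=\frac{s_k+s_{k+1}}{\beta_k},\qquad A(s_k)=1.$$

It is continuous and has the sign of $x$. Hence it is pseudomonotone and $Sol(A,C)=\{0\}$. For $k\ge1$ and $x\in[s_{k-1},s_k]$ we have

$$x\ge2\alpha_0q^{k-1},\qquad 0<A(x)\le2(1+q)(q/\xi)^k\le2(1+q)q^{k(1+\varepsilon)},$$

which gives the required growth bound.

Start from $x^0=s_0$, and suppose that $x^k=(-1)^ks_k$ and $\alpha_k=\beta_k$, as is true for $k=0$. Then $\lambda_k=\beta_k$, $y^k=(-1)^k(s_k-\beta_k)$ and $v^k=0$. Both updates give

$$x^{k+1}=x^k-\beta_kA(y^k)=(-1)^{k+1}s_{k+1}.$$

Moreover, $d_k=s_k+s_{k+1}-\beta_k>\beta_k=r_k$, so $\alpha_{k+1}=\beta_{k+1}$. By induction, $|x^k|=s_k\to\infty$.

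## 5 Conclusion

Both convergence theorems of [5] follow from the descent inequality (3.6) and one compactness argument. Compared with the original analysis:

1. The two algorithms share one proof, with a single boundedness argument and a single passage to the limit.
2. The distance from the iterates to $C$ is never estimated, so the initial step size can be any positive number.
3. For a solvable problem in $\mathbb{R}^m$ with a continuous pseudomonotone mapping, at most linear growth on $C$ suffices, and no larger growth exponent does.

## References

[1] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[2] Y. Censor, A. Gibali and S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, *J. Optim. Theory Appl.* 148 (2011) 318–335.

[3] Z. Chu, H. Liu and Y. Huang, Parameter-free adaptive extragradient methods for generalized-smooth variational inequalities, preprint, arXiv:2610.14839, 2026.

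[4] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[5] T.N. Hai, Linesearch-free algorithms for solving pseudomonotone variational inequalities, *Pac. J. Optim.* 17 (2021) 269–288.

[6] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, *Ekon. Mat. Metody* 12 (1976) 747–756.

[7] H. Robbins and D. Siegmund, A convergence theorem for non negative almost supermartingales and some applications, in: *Optimizing Methods in Statistics*, Academic Press, New York, 1971, pp. 233–257.

[8] M.V. Solodov and B.F. Svaiter, A new projection method for variational inequality problems, *SIAM J. Control Optim.* 37 (1999) 765–776.

[9] M.V. Solodov and B.F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, *Set-Valued Anal.* 7 (1999) 323–345.

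[10] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.* 38 (2000) 431–446.

[11] M. Wang, H. Liu and J. Yang, Convergence analysis of the self-adaptive projection method for variational inequalities with non-Lipschitz continuous operators, preprint, arXiv:2506.07349, 2025.
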